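\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,8.6in}]{geometry}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{\bf Order statistics of all ranks for an aperiodic regenerative process with finite mean cycle length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_n\}$ be a regenerative process whose cycle length $Y$ is aperiodic and has a finite mean, and whose initial cycle is negligible for both maxima and minima. Let $M_n^{(q)}$ be the $q$-th largest of $X_1,\ldots,X_n$. We show that
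\[
\max_{1\le q\le n}\ \sup_{x\in\mathbb R}\left|\P\left(M_n^{(q)}\le x\right)-\P\left(Z_n(x)<q-\tfrac12\right)\right|\to0,\quad\text{as}\quad n\to\infty,
\]
where $Z_n(x)$ has a shifted compound Poisson law built from the law of one cycle. No further moment or tail condition is needed. We also prove that the known formula for a fixed rank holds uniformly in $q\le q_n$, for all processes with a given law of $Y$ and an initial cycle negligible for maxima, if and only if $q_n=o(n^{2/3})$ and $\E\min\{q_nY^2/n,\sqrt{q_n}\,Y\}\to0$. Examples explain the assumptions and the choice of the shift.
\end{abstract}

\section{Introduction}

For real random variables $X_0,X_1,\ldots$, write $M_n^{(q)}$ for the $q$-th largest of $X_1,\ldots,X_n$ and put $N_n(x):=\#\{1\le j\le n:X_j>x\}$. Thus $M_n^{(q)}\le x$ exactly when $N_n(x)\le q-1$. We study the law of $M_n^{(q)}$ for a regenerative process, allowing the rank $q$ to depend on $n$ in an arbitrary way.

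We use the framework of Soja-Kukie\l a \cite{SK}; see Asmussen \cite{AS} for background. Random integers $0=S_{-1}<S_0<S_1<\ldots$ cut the process into cycles $\mathcal C_j:=(X_i:S_{j-1}\le i<S_j)$ of lengths $Y_j:=S_j-S_{j-1}$. Let $\zeta_j=\zeta_j^{(1)}\ge\zeta_j^{(2)}\ge\ldots$ be the values in $\mathcal C_j$ in nonincreasing order, with $\zeta_j^{(i)}:=-\infty$ for $i>Y_j$. We call this sequence the \emph{sorted cycle}. The process has an \emph{$r$-max-regenerative structure} if each of the two sequences $\{Y_j\}_{j\ge0}$ and $\{(\zeta_j^{(1)},\ldots,\zeta_j^{(r)})\}_{j\ge0}$ has independent terms, identically distributed for $j\ge1$.

If this is true for all $r$, with the same times $S_j$, we speak of an \emph{$\infty$-max-regenerative structure}. The sorted cycles are then independent, and identically distributed for $j\ge1$. Every classical regenerative process has such a structure. We call the process \emph{nondelayed} if the sorted cycles number $0$ and $1$ have the same law.

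Throughout, $Y:=Y_1$ and $\mu:=\E Y<\infty$. The \emph{period} $d$ is the greatest common divisor of the support of $Y$, and \emph{aperiodic} means $d=1$. Let $W_j(x)$ be the number of values in $\mathcal C_j$ that exceed $x$, and put
\[
p(x):=\P(\zeta_1>x),\qquad G(x):=(1-p(x))^{1/\mu}.
\]
Let $\gamma_{q,i}(x)$ be the probability that $i$ independent variables, each distributed as $W_1(x)$ given $W_1(x)>0$, have sum at most $q-1$. Define
\[
H_q(\lambda,x):=e^{-\lambda}\sum_{i=0}^{q-1}\frac{\lambda^i}{i!}\gamma_{q,i}(x),\qquad H_q(0,x):=1,\qquad H_q(\infty,x):=0.
\]
The initial cycle is said to be \emph{negligible for maxima} if
\begin{equation}\label{MAX}
\rho_n:=\P\Big(\zeta_0>\max_{1\le j\le n}\zeta_j\Big)\to0,
\end{equation}
and \emph{negligible for minima} if, with $\underline\zeta_j$ the smallest value in $\mathcal C_j$,
\begin{equation}\label{MIN}
\rho'_n:=\P\Big(\underline\zeta_0<\min_{1\le j\le n}\underline\zeta_j\Big)\to0.
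\end{equation}
In the nondelayed case exchangeability gives $\rho_n,\rho_n'\le1/(n+1)$.

Our starting point is the following result, due to Rootz\'en \cite[Theorem 3.1]{RO} for $q=1$ and to Soja-Kukie\l a \cite[Theorem 2]{SK} for $q\ge2$.

\begin{thm}\label{OLD}
Let $\{X_n\}$ have an $r$-max-regenerative structure with $\mu<\infty$, and assume (\ref{MAX}). Then, for each fixed $q\le r$,
\[
\sup_{x\in\mathbb R}\left|\P\left(M_n^{(q)}\le x\right)-H_q(-n\log G(x),x)\right|\to0,\quad\text{as}\quad n\to\infty.
\]
\end{thm}

Our aim is to remove the restriction to a fixed rank, keeping $\mu<\infty$ as the only moment condition. In Section \ref{RES} we prove Theorem \ref{MAIN}. For an aperiodic process with an $\infty$-max-regenerative structure satisfying (\ref{MAX}) and (\ref{MIN}), it gives one approximation that is uniform over all levels and all ranks $1\le q\le n$. For an arbitrary period, and without (\ref{MIN}), it still covers the ranks with $q/n$ bounded away from $1/d,2/d,\ldots,1$. Theorem \ref{RANGE} shows that a new formula is needed: for each law of $Y$, it finds the exact range of ranks on which the formula of Theorem \ref{OLD} holds for all processes with that law. Section \ref{EX} contains examples.

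Growing ranks have been studied before, one regime at a time. Watts, Rootz\'en and Leadbetter \cite{WRL} give a dependence condition under which intermediate order statistics of a stationary sequence have the classical limits. Erhardsson \cite{E99,E04} proves compound Poisson bounds in total variation for visits to rare sets by stationary Markov chains and Markov renewal processes. These bounds involve second moments of regeneration cycles, and a Stein factor whose general estimate is exponential in the mean number of clusters. For central ranks, Glynn and Henderson \cite{GH} prove a central limit theorem for quantiles of Markov chains. Limit laws for the occupation time of a fixed set are studied by Kesten \cite{KES}. Theorem \ref{MAIN} requires neither a rare set, nor a second moment, nor the existence of a limit law.

Several ideas in the proofs are classical. Comparison with a fixed number of cycles is used in \cite{RO,SK} and is in the spirit of Anscombe's theorem \cite{ANS}. Subtracting a multiple of the cycle length is the usual step in the regenerative central limit theorem \cite[Chapter VI]{AS}. Combining a careful centring with concentration functions goes back to Kolmogorov's uniform limit theorem \cite{KOL}; see also Prokhorov \cite{PRO}. What makes the argument uniform here is that the multiple of the cycle length is a \emph{median} of the exceedance frequency over an intermediate number of cycles. The usual centring at the mean can fail even for $q=1$ (Section \ref{PARETO}).

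\section{Results}\label{RES}

For $t>0$ put $\varphi(t):=\E\min\{Y^2/t^2,\,Y/t\}$. We call a sequence $\{l_n\}$ of positive integers \emph{admissible} if
\[
l_n/n\to0\quad\text{and}\quad n\varphi(l_n)\to0.
\]
Dominated convergence gives $t\varphi(t)\to0$ as $t\to\infty$, so admissible sequences exist. Since $\varphi(t)\ge t^{-2}$ for $t\ge1$, each of them satisfies $l_n/\sqrt n\to\infty$.

Fix an admissible sequence, and let $c_n(x)\in[0,1]$ be any median of the ratio
\[
\frac{W_1(x)+\cdots+W_{l_n}(x)}{Y_1+\cdots+Y_{l_n}}.
\]
Let $\Pi_n$ be a Poisson variable with mean $n/\mu$, independent of everything else, and define
\begin{equation}\label{Z}
Z_n(x):=nc_n(x)+\sum_{j=1}^{\Pi_n}\big(W_j(x)-c_n(x)Y_j\big).
\end{equation}
Under an $\infty$-max-regenerative structure, $Z_n(x)$ has a shifted compound Poisson law, built from the law of the pair $(Y_1,W_1(x))$. We compare events, and not only their probabilities. Put
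\[
D_n(q):=\sup_{x\in\mathbb R}\P\left(\big\{M_n^{(q)}\le x\big\}\,\triangle\,\big\{Z_n(x)<q-\tfrac12\big\}\right),
\]
so that $|\P(M_n^{(q)}\le x)-\P(Z_n(x)<q-\frac12)|\le D_n(q)$ for every $x$.

\begin{thm}\label{MAIN}
Let $\{X_n\}$ have an $\infty$-max-regenerative structure with $\mu<\infty$ and period $d$. Assume (\ref{MAX}), and let $\{l_n\}$ be admissible.
\begin{enumerate}
\item[a)] If $d=1$ and (\ref{MIN}) holds, then $\max_{1\le q\le n}D_n(q)\to0$. More precisely, with $h_n:=\sqrt{l_n/n}$, for $n\ge n_0$ we have
\begin{equation}\label{BOUND}
\max_{1\le q\le n}D_n(q)\le C\Big(n\varphi(l_n)+\E\big[Y\min\{1,h_nY\}\big]+\E\min\{1,h_nY_0\}\Big)+2\rho_{l_n}+2\rho'_{l_n}.
\end{equation}
Here $C$ depends only on the law of $Y$, and $n_0$ only on that law and on $\{l_n\}$.
\item[b)] For any $d$ and any $\varepsilon>0$, we have $D_n(q)\to0$ uniformly over the ranks $1\le q\le n$ such that $|q/n-j/d|\ge\varepsilon$ for $j=1,\ldots,d$.
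\end{enumerate}
\end{thm}

\begin{proof}
Let $Q(V;t):=\sup_a\P(a\le V\le a+t)$ denote the concentration function. We have $Q(V;bt)\le\lceil b\rceil Q(V;t)$ for $b>0$, and adding an independent variable to $V$ does not increase $Q$. We use two inequalities that hold for arbitrary i.i.d.\ real variables $V_1,V_2,\ldots$ and all $t>0$. The Kolmogorov--Rogozin inequality \cite{ROG} states that, with an absolute constant $C_0$,
\begin{equation}\label{KR}
Q(V_1+\cdots+V_j;t)\le C_0\big(j\,(1-Q(V_1;t))\big)^{-1/2}.
\end{equation}
Montgomery-Smith's inequality \cite{MS} (see also \cite[Theorem 1.1.5]{PG}) states that
\begin{equation}\label{MSI}
\P\Big(\max_{i\le j}|V_1+\cdots+V_i|>t\Big)\le9\P\big(|V_1+\cdots+V_j|>t/30\big).
\end{equation}

Fix $q$ and $x$, and abbreviate $l:=l_n$, $h:=h_n$, $c:=c_n(x)$. Put
\[
m:=\lfloor n/\mu\rfloor,\qquad k:=m-l,\qquad y:=q-\tfrac12-cn,
\]
\[
\xi_j:=W_j(x)-cY_j,\qquad T_j:=\xi_1+\cdots+\xi_j,\qquad \Sigma_j:=Y_1+\cdots+Y_j.
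\]
Then $|\xi_j|\le Y_j$, and the definition of $c$ says that \emph{zero is a median of $T_l$}. We have to estimate the probability of
\[
F:=\{N_n(x)-cn<y\}\,\triangle\,\{T_{\Pi_n}<y\}.
\]
Constants $C$ depend only on the law of $Y$. We take $n$ large, with a threshold that never depends on $q$ or $x$. In particular, we assume $k\ge n/(2\mu)\ge l\ge\max\{\sqrt n,3\mu\}$.

\medskip\noindent\emph{Step 1: the number of cycles.}
Let $\nu_n:=\min\{j:S_j>n\}$. Every cycle has length at least one, so $|S_m-n|<l$ implies $S_{m-l}<n<S_{m+l}$, and hence $m-l<\nu_n\le m+l$. Moreover,
\[
|S_m-n|<Y_0+|\Sigma_m-m\mu|+\mu.
\]
Split each $Y_j$ according to whether $Y_j\le l$. Chebyshev's inequality for the first parts and Markov's inequality for the second parts give
\[
\P(|\Sigma_m-m\mu|>l/3)\le\frac{36m\E[Y^2;Y\le l]}{l^2}+\frac{12m\E[Y;Y>l]}{l}\le36n\varphi(l).
\]
Therefore
\begin{equation}\label{NU}
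\P\big(\nu_n\notin(m-l,m+l]\big)\le36n\varphi(l)+\P(Y_0>l/3).
\end{equation}
Also $\P(|\Pi_n-m|>l)\le2n/l^2\le2n\varphi(l)$. Since $hl\ge1$, we have $\P(Y_0>l/3)\le3\E\min\{1,hY_0\}$. Thus the event $A:=\{m-l<\nu_n\le m+l,\ |\Pi_n-m|\le l\}$ satisfies
\begin{equation}\label{A}
\P(A^c)\le38n\varphi(l)+3\E\min\{1,hY_0\}.
\end{equation}

\medskip\noindent\emph{Step 2: the walk is unlikely to cross $y$ between times $m-l$ and $m+l$.}
Put $R:=\max_{j\le l}|T_j|$ and $g(t):=\P(R\ge t)$. Consider a closed interval of length $s$. If it does not contain zero, then $T_l$ lies in it with probability at most $1/2$. If it contains zero, it is a subset of $[-s,s]$. Hence
\[
1-Q(T_l;s)\ge\tfrac12\P(|T_l|>s).
\]
Together with (\ref{MSI}), this gives $g(t)\le\P(R>t/2)\le18\big(1-Q(T_l;t/60)\big)$ for $t>0$. The sum $T_k$ contains $\lfloor k/l\rfloor\ge n/(4\mu l)$ independent copies of $T_l$. So (\ref{KR}) yields
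\begin{equation}\label{CONC}
Q(T_k;t)\le60\,Q(T_k;t/60)\le Ch\,g(t)^{-1/2},\qquad t>0.
\end{equation}
Each of the variables
\[
R':=\max_{j\le l}|T_{k+j}-T_k|,\qquad R'':=\max_{j\le l}|T_{m+j}-T_m|
\]
is distributed as $R$ and is independent of $T_k$. Whatever the law of $R$, we have $\P(g(R)\le u)\le u$ for $0\le u\le1$, and so $\E g(R)^{-1/2}\le\int_0^1u^{-1/2}\,du=2$. Conditioning on $R'$ or $R''$ and applying (\ref{CONC}), we obtain
\begin{equation}\label{CROSS}
\P(|T_k-y|\le4R',\ R'>0)+\P(|T_k-y|\le4R'',\ R''>0)\le Ch.
\end{equation}
Note that on $A$ each of $T_{\nu_n-1}$, $T_{\nu_n}$ and $T_{\Pi_n}$ is within $R'+R''$ of $T_k$.

\medskip\noindent\emph{Step 3: concentration on bounded intervals.}
Call $c$ \emph{regular} if $0<c<1$ and, in the setting of b), also $|c-j/d|\ge\varepsilon/2$ for $j=1,\ldots,d$. We claim that, for regular $c$,
\begin{equation}\label{UNIT}
Q(T_k;t)\le C(1+t)h,\qquad t>0.
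\end{equation}
By (\ref{CONC}), it suffices to prove $g(\delta)\ge\delta$ for $\delta:=1/(32d\mu)$.

Suppose first that $c\le1/(8\mu l)$. As $c$ is a positive median, $\P(\sum_{j=1}^lW_j(x)\ge1)\ge1/2$. Markov's inequality gives $\P(c\Sigma_l>1/2)\le1/4$. Hence $\P(T_l\ge1/2)\ge1/4$, which is enough. If $1-c\le1/(8\mu l)$, the same argument applies to $-T_l=\sum_{j=1}^l(Y_j-W_j(x))-(1-c)\Sigma_l$.

In the remaining case write $\|\cdot\|$ for the distance to the nearest integer, and put $a:=\|cd\|$. By regularity, $1/(8\mu l)\le a\le1/2$ for large $n$. The renewal theorem gives $\P(\Sigma_j=di\text{ for some }j)\to d/\mu$ as $i\to\infty$. Choose $i_0\ge1$ such that this probability is at least $1/(2\mu)$ for all $i\ge i_0$. For large $n$, the set $I:=\{i_0,\ldots,\lfloor l/d\rfloor\}$ has diameter at least $l/(2d)$.

There is an $i\in I$ with $\|cdi\|=\|ai\|\ge\delta$. Otherwise, since $a\le1/2$ and $\delta<1/4$, all the points $ai$, $i\in I$, would be at distance less than $\delta$ from one and the same integer. This is impossible, because $al/(2d)\ge2\delta$. Fix such an $i$. If $\Sigma_j=di$, then $j\le di\le l$, and $T_j$ differs from $-cdi$ by an integer, so $|T_j|\ge\delta$. Thus $g(\delta)\ge1/(2\mu)\ge\delta$, and (\ref{UNIT}) follows.

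\medskip\noindent\emph{Step 4: the estimate for regular $c$.}
On $A$, the difference $N_n(x)-cn-T_{\nu_n-1}$ is the sum of $\ind\{X_i>x\}-c$ over $1\le i<S_0$ and $S_{\nu_n-1}\le i\le n$. Its absolute value is at most $Y_0+Y_{\nu_n}$. On $F$, the point $y$ lies between $N_n(x)-cn$ and $T_{\Pi_n}$. Consequently, for every $c\in[0,1]$,
\begin{equation}\label{INCL}
F\cap A\subset\big\{|T_k-y|\le R'+R''+Y_0+Y_{\nu_n}\big\}.
\end{equation}
So on $F\cap A$ the distance $|T_k-y|$ is at most four times the largest of these four summands, which is positive. If the largest is $R'$ or $R''$, we use (\ref{CROSS}). For regular $c$, independence and (\ref{UNIT}) give
\[
\P(|T_k-y|\le4Y_0)\le C\E\min\{1,hY_0\}.
\]
For the last summand, let $\mathcal F$ be generated by the sorted cycles number $0,\ldots,k$. For an integer $s\ge1$, the interval $(n-s,n]$ contains at most $s$ of the points $S_j$. Hence
\[
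\P(\nu_n>k,\ Y_{\nu_n}=s\mid\mathcal F)=\P(Y=s)\sum_{j>k}\P(n-s<S_{j-1}\le n\mid\mathcal F)\le s\P(Y=s).
\]
Since $T_k$ is $\mathcal F$-measurable, (\ref{UNIT}) implies
\[
\P(\nu_n>k,\ |T_k-y|\le4Y_{\nu_n})\le\sum_{s\ge1}s\P(Y=s)\,Q(T_k;8s)\le C\E\big[Y\min\{1,hY\}\big].
\]
The last expectation is at least $h$. So, for regular $c$,
\begin{equation}\label{REG}
\P(F\cap A)\le C\E\big[Y\min\{1,hY\}\big]+C\E\min\{1,hY_0\}.
\end{equation}

\medskip\noindent\emph{Step 5: the cases $c=0$ and $c=1$.}
If $c=0$, then $\P(\max_{1\le j\le l}\zeta_j\le x)\ge1/2$, and by independence $\P(\zeta_0>x)\le2\rho_l$. On $A\cap\{\zeta_0\le x\}$ we have $T_{\nu_n-1}\le N_n(x)\le T_{\nu_n}$. If $F$ also occurs, then $R'+R''>0$ and $|T_k-y|\le R'+R''$. By (\ref{CROSS}),
\begin{equation}\label{ZERO}
\P(F\cap A)\le Ch+2\rho_l.
\end{equation}
If $c=1$, then in the same way $\P(\underline\zeta_0\le x)\le2\rho_l'$. On $A\cap\{\underline\zeta_0>x\}$ we have $T_{\nu_n}\le N_n(x)-n\le T_{\nu_n-1}$. Thus (\ref{ZERO}) holds with $\rho'_l$ in place of $\rho_l$.

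In the setting of a), every $c\in(0,1)$ is regular. So (\ref{A}), (\ref{REG}) and the last two estimates prove (\ref{BOUND}). Its right-hand side tends to zero, by admissibility, dominated convergence, (\ref{MAX}) and (\ref{MIN}).

\medskip\noindent\emph{Step 6: completion of b).}
The cases where $c$ is regular or zero are covered by (\ref{A}), (\ref{REG}) and (\ref{ZERO}). Otherwise $|c-j/d|<\varepsilon/2$ for some $j\in\{1,\ldots,d\}$, and then $|y|\ge(\varepsilon n-1)/2$.

For any $K>0$, splitting $\xi_i$ according to whether $Y_i\le K$ gives
\[
\E|T_j-j\E\xi_1|\le K\sqrt j+2j\E[Y;Y>K].
\]
Hence $\E|T_j-j\E\xi_1|\le j\omega_j$, where $\omega_j\to0$ and $\omega_j$ depends only on the law of $Y$. Since zero is a median of $T_l$, we have $\P(|T_l-l\E\xi_1|\ge l|\E\xi_1|)\ge1/2$, so $|\E\xi_1|\le2\omega_l$. It follows that $\E|T_k|\le k(\omega_k+2\omega_l)=o(n)$, uniformly in $x$.

On $A$ we have $R'+R''+Y_{\nu_n}\le2(\Sigma_{m+l}-\Sigma_k)$, and the right-hand side has mean $4\mu l=o(n)$. Also $Y_0/n\to0$. By (\ref{INCL}) and Markov's inequality, $\P(F\cap A)\to0$ uniformly in this case as well.
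\end{proof}

Since Theorem \ref{MAIN} compares events, it also gives joint distributions. Under a moment condition it gives a polynomial rate, which we do not claim to be optimal.

\begin{cor}\label{JOINT}
Under the assumptions of Theorem \ref{MAIN}\,a), for every fixed $s\ge1$,
\[
\sup\left|\P\left(M_n^{(q_i)}\le x_i\text{ for all }i\le s\right)-\P\left(Z_n(x_i)<q_i-\tfrac12\text{ for all }i\le s\right)\right|\to0,
\]
where the supremum is over $q_1,\ldots,q_s\in\{1,\ldots,n\}$ and $x_1,\ldots,x_s\in\mathbb R$. If, in addition, the process is nondelayed, $\E Y^\alpha<\infty$ for some $\alpha\in(1,2]$, and $l_n=\lceil n^{(\alpha+1)/(3\alpha-1)}\rceil$, then the supremum is $O\big(n^{-(\alpha-1)^2/(3\alpha-1)}\big)$.
\end{cor}

\begin{proof}
The supremum is at most $s\max_qD_n(q)$. For the rate, insert in (\ref{BOUND}) the estimates $\varphi(l)\le l^{-\alpha}\E Y^\alpha$, $\E[Y\min\{1,hY\}]\le h^{\alpha-1}\E Y^\alpha$ and $\rho_l,\rho_l'\le1/l$.
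\end{proof}

When the cycle length has a finite variance, the auxiliary sequence and the median can be dispensed with. Put $\pi(x):=\E W_1(x)/\mu$ and
\[
Z_n^*(x):=n\pi(x)+\sum_{j=1}^{\Pi_n}\big(W_j(x)-\pi(x)Y_j\big).
\]

\begin{cor}\label{VAR}
Under the assumptions of Theorem \ref{MAIN}\,a), if $\E Y^2<\infty$, then
\[
\max_{1\le q\le n}\ \sup_{x\in\mathbb R}\left|\P\left(M_n^{(q)}\le x\right)-\P\left(Z_n^*(x)<q-\tfrac12\right)\right|\to0.
\]
\end{cor}

\begin{proof}
Let $\psi(u):=\sup\{\E[Y^2;B]:\P(B)\le u\}$, so that $\psi(u)\to0$ as $u\to0$. The sequence
\[
l_n:=\big\lceil n\max\{n^{-1/4},\psi(n^{-3/4})^{1/2}\}\big\rceil
\]
is admissible, and $\psi(1/l_n)/h_n^2\to0$. Take arbitrary sequences of ranks $q$ and levels $x$. We keep the notation from the proof of Theorem \ref{MAIN} and put $\sigma^2:=\Var\xi_1\le\E Y^2$. We must show that the events $\{Z_n(x)<q-\frac12\}$ and $\{Z_n^*(x)<q-\frac12\}$ differ with probability tending to zero.

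A median is within one standard deviation of the mean, so $l\mu|\pi(x)-c|=|\E T_l|\le\sigma\sqrt l$. Moreover, $Z_n^*(x)-Z_n(x)=(\pi(x)-c)(n-\Sigma_{\Pi_n})$ and $\E(n-\Sigma_{\Pi_n})^2=n\E Y^2/\mu$. Hence
\begin{equation}\label{L2}
\E\big(Z_n^*(x)-Z_n(x)\big)^2\le C\sigma^2/h^2.
\end{equation}
By passing to subsequences we may treat the following cases separately.

Suppose $c\in\{0,1\}$. Then $\P(\xi_1=0)^l\ge1/2$, so $\P(\xi_1\ne0)\le1/l$ and $\sigma^2\le\psi(1/l)$. The right-hand side of (\ref{L2}) tends to zero. This is enough, because $Z_n(x)$ is an integer.

Suppose $0<c<1$. By (\ref{L2}), it suffices to prove $Q(T_{\Pi_n};K\sigma/h)\to0$ for each $K>0$. Since $Q(T_{\Pi_n};t)\le Q(T_k;t)+\P(\Pi_n<k)$, we may replace $T_{\Pi_n}$ by $T_k$. If $\sigma\to0$, the claim follows from (\ref{UNIT}).

It remains to consider $\sigma\ge\sigma_0>0$. Suppose that $\P(a\le\xi_1\le a+\eta)>1-\eta$ for some $a$ and some $\eta\in(0,1/2]$. As $\P(Y\le2\mu)\ge1/2$, we have $|a|\le2\mu+1$, and so
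\[
\sigma_0^2\le\E(\xi_1-a)^2\le\eta^2+2\psi(\eta)+2(2\mu+1)^2\eta.
\]
This fails for small $\eta$. Thus $Q(\xi_1;\eta)\le1-\eta$ for some $\eta>0$ independent of $n$, and (\ref{KR}) gives $Q(T_k;K\sigma/h)=O(h^{-1}n^{-1/2})=O(l^{-1/2})$.
\end{proof}

\begin{rmk}
If $l_np(x)<1/2$, then $c_n(x)=0$, and
\[
\P\left(Z_n(x)<q-\tfrac12\right)=H_q(np(x)/\mu,x).
\]
For large $n$ this covers all levels at which $np(x)$ is bounded. At such levels $np(x)/\mu+n\log G(x)\to0$, so Theorem \ref{MAIN} returns the formula of Theorem \ref{OLD}. The shift in (\ref{Z}) appears only at lower levels.
\end{rmk}

We next determine how far one can go without the shift. For bounded ranks the conditions of the following theorem hold automatically, so it contains Theorem \ref{OLD} under the original assumptions.

\begin{thm}\label{RANGE}
Fix a law of $Y$ with $\mu<\infty$ and positive integers $q_n=o(n)$, and put
\[
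\Lambda_n:=\E\min\big\{q_nY^2/n,\ \sqrt{q_n}\,Y\big\}.
\]
Let $\mathcal P$ be the class of processes that have this law of $Y$, satisfy (\ref{MAX}), and have an $r$-max-regenerative structure with $r:=\sup_nq_n\le\infty$. Consider the statement
\begin{equation}\label{CP}
\max_{q\le q_n}\ \sup_{x\in\mathbb R}\left|\P\left(M_n^{(q)}\le x\right)-H_q(\lambda_n(x),x)\right|\to0\quad\text{for every process in }\mathcal P.
\end{equation}
\begin{enumerate}
\item[a)] With $\lambda_n(x)=np(x)/\mu$, (\ref{CP}) holds if and only if $\Lambda_n\to0$.
\item[b)] With $\lambda_n(x)=-n\log G(x)$, (\ref{CP}) holds if and only if $\Lambda_n\to0$ and $q_n=o(n^{2/3})$. Here the assumption $q_n=o(n)$ may be weakened to $q_n\le n$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $m:=\lfloor n/\mu\rfloor$ and $t_n:=n/\sqrt{q_n}$. Then $\Lambda_n=n\varphi(t_n)$.

\medskip\noindent\emph{Sufficiency.}
Let $l:=\lceil\Lambda_n^{1/3}t_n\rceil$. The function $\varphi$ is nonincreasing, and $\varphi(at)\le a^{-2}\varphi(t)$ for $0<a\le1$. Hence $n\varphi(l)\to0$, so $l\to\infty$, and also $l/t_n\to0$. Estimate (\ref{NU}) involves only the cycle lengths, and therefore $\P(m-l<\nu_n\le m+l)\to1$.

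Put $L_j:=W_1(x)+\cdots+W_j(x)$. To handle the initial cycle we extend a grouping argument from \cite{SK}. Among the cycles number $m+l+1,\ldots,m+2l$, choose $K$ disjoint groups of $\lfloor l/K\rfloor$ cycles. Outside an event of probability at most $\P(Y_0>K)+K\rho_{\lfloor l/K\rfloor}$, we have $Y_0\le K$ and each group contains a value not smaller than $\zeta_0$. In that case $W_0(x)\le L_{m+2l}-L_{m+l}$ for every $x$. Letting $n\to\infty$ and then $K\to\infty$, we see that, with probability tending to one,
\begin{equation}\label{SAND}
L_{m-l}\le N_n(x)\le L_{m+2l}\quad\text{for all }x.
\end{equation}

Fix $q\le q_n$ and $x$, and write $p:=p(x)$, $\lambda:=\lambda_n(x)$, $f(j):=\P(L_j<q)$. The variables $\min\{W_j(x),q\}$, $j\ge1$, are i.i.d. Let $\kappa\in\{1,\ldots,q\}$ satisfy $\P(\kappa>i)=\gamma_{q,i}(x)$, with $\kappa:=1$ if $p=0$. Conditioning on the number of cycles that contain an exceedance, we get
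\[
f(j)=\P(B_j<\kappa),\qquad H_q(\lambda,x)=\P(P_\lambda<\kappa),
\]
where $B_j$ is binomial with parameters $j$ and $p$, $P_\lambda$ is Poisson with mean $\lambda$, and both are independent of $\kappa$. By Stirling's formula, $\P(B_j=i)\le i^{-1/2}$ for $1\le i\le j/2$ and every $p$. So, for $j\ge2q$,
\[
0\le f(j-1)-f(j)\le\max_{1\le i\le q}\frac ij\P(B_j=i)\le\frac{\sqrt q}{j}.
\]
Together with (\ref{SAND}), this gives, uniformly in $q\le q_n$ and $x$,
\[
\left|\P\left(M_n^{(q)}\le x\right)-f(m)\right|\le\frac{3l\sqrt{q_n}}{m-l}+o(1)=o(1).
\]

We still have to compare $f(m)$ with $H_q(\lambda,x)$. They are equal if $p=0$. Choose $u_n$ such that $q_n/u_n\to0$, with $u_n=o(n)$ in a) and $u_n=o(n^{2/3})$ in b). In both cases $\lambda\ge mp$. If $mp\ge u_n$, both quantities are $O(1/u_n)$ by Chebyshev's inequality.

Let $0<mp<u_n$. The total variation distance between $B_m$ and $P_{mp}$ is at most $p$ \cite{BH}. Also $|\frac{\partial}{\partial s}\P(P_s\le i)|=\P(P_s=i)\le s^{-1/2}$. Hence
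\[
|f(m)-H_q(\lambda,x)|\le p+\frac{\lambda-mp}{\sqrt{mp}}.
\]
In a) we have $\lambda-mp\le p$. In b), for large $n$, we have $\lambda-mp\le p+2mp^2$, and $mp^3\le u_n^3/m^2\to0$. In both cases the bound tends to zero uniformly.

\medskip\noindent\emph{Necessity.}
Take i.i.d.\ lengths $Y_0,Y_1,\ldots$ and, independently of them, i.i.d.\ uniform variables $U_0,U_1,\ldots$ on $(0,1)$. Let $\mathcal C_j$ consist of $U_j$ followed by $Y_j-1$ zeros. This process belongs to $\mathcal P$. Suppose that the convergence in (\ref{CP}) holds for it.

The required conditions hold along any subsequence on which $q_n$ is bounded, so we may assume $q_n\to\infty$. In b) we may also assume $q_n\le n^{2/3}$. Indeed, we can argue with $\min\{q_n,\lfloor n^{2/3}\rfloor\}$, and once this minimum is shown to be $o(n^{2/3})$, it equals $q_n$ for large $n$.

Let $q=q(n)\le q_n$ tend to infinity, put $s:=n/\mu$, and let $\Gamma_j$ be the partial sums of i.i.d.\ standard exponential variables independent of the process. For $0<x<1$ we have
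\[
p(x)=1-x,\qquad -n\log G(x)=-s\log x,\qquad H_q(\lambda,x)=\P(\Gamma_q>\lambda).
\]
Define $V_n:=s(1-M_n^{(q)})$ in a) and $V_n:=-s\log M_n^{(q)}$ in b). Our supposition implies that $(V_n-q)/\sqrt q$ is asymptotically standard normal.

The positive values among $X_1,\ldots,X_n$ are $U_1,\ldots,U_{\nu_n}$. Since $\nu_n/s\to1$ in probability, the event $\{\nu_n<q\}$ can be ignored. Given $\nu_n$, the variable $1-M_n^{(q)}$ has the law of $\Gamma_q/\Gamma_{\nu_n+1}$, and we use this representation. From $\Gamma_q=q+O_{\P}(\sqrt q)$, $\Gamma_{\nu_n+1}/\nu_n=1+O_{\P}(n^{-1/2})$ and $q=o(n)$ we obtain
\[
\frac{s\Gamma_q/\Gamma_{\nu_n+1}-q}{\sqrt q}=\frac{\Gamma_q-q}{\sqrt q}+\sqrt q\Big(\frac s{\nu_n}-1\Big)+o_{\P}(1).
\]
In b), expanding the logarithm adds $(1+o_{\P}(1))\,q^{3/2}/(2s)$, and $q^{3/2}/s$ is bounded. Put
\[
J_n(q):=\sqrt q\Big(\frac s{\nu_n}-1\Big)+\chi\,\frac{q^{3/2}}{2s},
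\]
with $\chi:=0$ in a) and $\chi:=1$ in b). Then both $(\Gamma_q-q)/\sqrt q$ and its sum with the independent variable $J_n(q)$ are asymptotically standard normal. Taking characteristic functions, we conclude that $J_n(q)\to0$ in probability.

In b), apply this to $q_n$ and to $q_n':=\lfloor q_n/2\rfloor$. Since
\[
J_n(q_n)-\sqrt{q_n/q_n'}\,J_n(q_n')=\frac{\sqrt{q_n}\,(q_n-q_n')}{2s},
\]
we get $q_n=o(n^{2/3})$. In both cases it now follows that $(\nu_n-m)/t_n\to0$ in probability.

Let $\eta>0$ and $j:=\lceil\eta t_n\rceil$. With probability tending to one, $S_{m-j}\le n<S_{m+j}$ and, by the law of large numbers, $S_{m+j}-S_{m-j}\le3\mu j$. Then $|S_m-n|\le3\mu j$. As $\eta$ is arbitrary, $\sum_{i=1}^m(Y_i-\mu)/t_n\to0$ in probability. Put $\theta:=(Y-\mu)/t_n$. By the classical criterion for the weak law of large numbers in triangular arrays \cite{GK}, this convergence implies
\[
m\E[\theta;|\theta|\le1]\to0\quad\text{and}\quad m\Var\big(\theta\ind\{|\theta|\le1\}\big)\to0.
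\]
We have $\E\theta=0$, and $\theta\ge-1$ for large $n$. The two relations therefore give $m\E[\theta;\theta>1]\to0$ and $m\E[\theta^2;|\theta|\le1]\to0$. Finally, $Y/t_n\le|\theta|+\mu/t_n$, so
\[
\Lambda_n=n\varphi(t_n)\le4n\E\min\{\theta^2,|\theta|\}+4\mu^2q_n/n\to0.\qedhere
\]
\end{proof}

\begin{rmk}
The conditions of Theorem \ref{RANGE} are easy to evaluate.
\begin{enumerate}
\item[a)] We have $\Lambda_n\le q_n^{3/4}n^{-1/2}\E Y^{3/2}$. So if $\E Y^{3/2}<\infty$, the exact range in part b) is $q_n=o(n^{2/3})$.
\item[b)] If $\P(Y>t)\asymp t^{-\alpha}$ with $1<\alpha<2$, then $\Lambda_n\asymp q_n^{\alpha/2}n^{1-\alpha}$. The condition $\Lambda_n\to0$ becomes $q_n=o(n^{2-2/\alpha})$.
\item[c)] The approximation in part a) holds for all sequences $q_n=o(n)$ if and only if $\E Y^2<\infty$. This follows from
\[
(q_n/n)\E[Y^2;Y\le\sqrt n\,]\le\Lambda_n\le(q_n/n)\E Y^2.
\]
\end{enumerate}
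\end{rmk}

\section{Examples}\label{EX}

The first example compares the three approximations in the simplest case. The second shows that the ranks excluded in Theorem \ref{MAIN}\,b) cannot be admitted. The third shows that Corollary \ref{VAR} can fail when the variance is infinite.

\subsection{Independent observations}

Let the $X_n$ be i.i.d.\ and uniform on $(0,1)$, with $Y\equiv1$. This is a special case of the process used to prove necessity in Theorem \ref{RANGE}. Hence the formula of Theorem \ref{OLD} holds uniformly in $q\le q_n$ if and only if $q_n=o(n^{2/3})$. With the intensity $np(x)$ it holds for all $q_n=o(n)$. Corollary \ref{VAR} covers all ranks, and here
\[
Z_n^*(x)=n(1-x)+x\Pi'-(1-x)\Pi'',\qquad 0<x<1,
\]
where $\Pi'$ and $\Pi''$ are independent Poisson variables with means $n(1-x)$ and $nx$.

\subsection{Periodic blocks and a low initial cycle}

Let $Y$ have any law with a finite mean and period $d\ge2$, and fix $1\le j\le d-1$. Take i.i.d.\ lengths $Y_0,Y_1,\ldots$. Fill each block of times $\{di,\ldots,di+d-1\}$ with $j$ ones and $d-j$ zeros in a uniformly random order, independently of the other blocks and of the lengths. The resulting process is regenerative and nondelayed.

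For $x=1/2$ we have $W_1(x)=jY/d$, so $c_n(x)=j/d$ and $Z_n(x)=jn/d$. Let $d$ divide $n$ and take $q:=jn/d$. Then $N_n(x)=q-X_0+X_n$, and therefore
\[
\P\left(M_n^{(q)}\le x\right)=\frac jd\Big(1-\frac jd\Big),\qquad\P\left(Z_n(x)<q-\tfrac12\right)=0.
\]
If instead the ones always come first in each block, the sorted cycles are unchanged, but $\P(M_n^{(q)}\le x)=0$. So at $q/n=j/d$ no approximation that depends only on the laws of the sorted cycles can be valid for all processes.

The point $q/n=1$ is excluded for another reason. Take any nonnegative regenerative process with $\mu<\infty$ and replace its initial cycle by $(-1,-1)$. Then (\ref{MAX}) holds and (\ref{MIN}) fails. We have $M_n^{(n)}=-1$ and $Z_n(-1/2)=n$, so $D_n(n)=1$.

\subsection{Pareto jump}\label{PARETO}

This is a heavy-tailed version of the chain in \cite[Section 3.1]{SK}. Let $1<\alpha<2$ and $\P(Y\ge j)=j^{-\alpha}$ for $j\ge1$. The chain starts at $0$. From $0$ it jumps to a state distributed as $Y-1$, and from a positive state it moves down by one. It is nondelayed and aperiodic, its cycle length is distributed as $Y$, and $W_1(x)=(Y-1-x)^+$ for integers $x\ge0$.

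Here $\varphi(t)\asymp t^{-\alpha}$ as $t\to\infty$, and $\E[Y\min\{1,hY\}]\asymp h^{\alpha-1}$ as $h\to0$. With $l_n$ as in Corollary \ref{JOINT}, (\ref{BOUND}) gives
\[
\max_{1\le q\le n}D_n(q)=O\big(n^{-(\alpha-1)^2/(3\alpha-1)}\big).
\]

In contrast, centring at the mean gives a wrong answer even for the maximum. Take $x:=\lceil n^{1/\alpha}\rceil$. Then $np(x)\to1$ and $\pi(x)\asymp x/n$, and Theorem \ref{OLD} gives $\P(M_n^{(1)}\le x)\to e^{-1/\mu}$. Write
\[
Z_n^*(x)=L+\pi(x)\big(n-\Sigma_{\Pi_n}\big),\qquad L:=\sum_{j=1}^{\Pi_n}W_j(x),
\]
and note that $\P(L=0)\to e^{-1/\mu}$.

Truncating the lengths at $x$ shows that $\E|n-\Sigma_{\Pi_n}|=O(x)$. Thus $Z_n^*(x)-L=o_{\P}(x)$. For each $\eta>0$ we also have $\P(0<L\le\eta x)\le(n/\mu)\P(0<W_1(x)\le\eta x)\le C\eta$. It follows that
\[
\P\left(Z_n^*(x)<\tfrac12,\ L>0\right)\to0.
\]
Given $L=0$, the variable $\Sigma_{\Pi_n}$ is compound Poisson. Its mean and variance are
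\[
\frac n\mu\E[Y;Y\le x+1]\le n-ax\quad\text{and}\quad\frac n\mu\E[Y^2;Y\le x+1]\le bx^2,
\]
for some constants $a,b>0$. By Cantelli's inequality, the conditional probability of $n-\Sigma_{\Pi_n}\ge ax/2$ is at least $\delta:=a^2/(a^2+4b)$. On that event $Z_n^*(x)\ge\pi(x)ax/2\asymp x^2/n\to\infty$. We conclude that
\[
\limsup_{n\to\infty}\P\left(Z_n^*(x)<\tfrac12\right)\le(1-\delta)e^{-1/\mu}<\lim_{n\to\infty}\P\left(M_n^{(1)}\le x\right).
\]

\end{document}
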